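\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Sp{\mathbb{S}}
\def\ball{\mathbb{B}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\bx{\bar x}
\def\by{\bar y}
\def\bv{\bar v}
\def\tto{\rightrightarrows}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\lopen}{lopen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\centerline{\large\bf On the necessity of semiregularity for Newton-type methods}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\begin{small}
\begin{quote}
{\bf Abstract.}
Newton-type methods for a nonsmooth generalized equation $f(x)+F(x)\ni0$ are usually
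analyzed under metric regularity of the partial linearizations of $f+F$. The equation $|x|=0$
shows that such a method may converge although $f+F$ is not semiregular. We ask when this can
happen if, as in that example, the matrices used by the method vary continuously away from the
solution. For $m$ equations in $n$ unknowns, linear convergence forces semiregularity, with a
sharp estimate of the modulus, if and only if $m$ exceeds the Radon--Hurwitz number of $n$.
In particular, square systems are exceptional only for $n=1,2,4,8$. We give a complete answer
also for every $F$ with a prox-regular graph and for square problems with strongly regular
linearizations. We derive a multiplier rule without convexification and find all possible
topological indices of zeros that such methods can compute.

\medskip\noindent
{\bf Key Words.} metric semiregularity, open mapping theorem, Newton-type method,
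generalized equation, vector fields on spheres

\medskip\noindent
{\bf AMS Subject Classification (2020)} 49J53, 49J52, 49M15, 55M25, 57R25.
\end{quote}
\end{small}

\section{Introduction}

Regularity properties of a mapping $\Phi:\R^n\tto\R^m$ describe how the solutions of the
inclusion $\Phi(x)\ni y$ respond to a change of $y$. Given $(\bx,\by)\in\gph\Phi$, let
$\sur\Phi(\bx,\by)$ be the supremum of $c\ge0$ such that
$$
 c\,\dist\big(x,\Phi^{-1}(y)\big)\le\dist\big(y,\Phi(x)\big)
 \quad\mbox{for all } (x,y) \mbox{ near } (\bx,\by),
$$
and let $\lopen\Phi(\bx,\by)$ be the supremum of $c\ge0$ such that
$$
 \ball[\by,cr]\subset\Phi(\ball[\bx,r])\quad\mbox{for all small } r>0 .
$$
The mapping is \emph{regular} around $(\bx,\by)$ if the first number is positive, and
\emph{semiregular} at $(\bx,\by)$ if the second one is. It is \emph{pseudo-Lipschitz} if its
inverse is regular. We say that $\Phi$ is \emph{locally a Lipschitz function} around
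$(\bx,\by)$ if its graph coincides near this point with the graph of a Lipschitz continuous
function defined on a neighborhood of $\bx$. If $\Phi^{-1}$ has this property, then $\Phi$ is
\emph{strongly regular}.

Throughout, $f:\R^n\to\R^m$ is continuous, $F:\R^n\tto\R^m$ has a closed graph, and $\bx$ solves
the generalized equation $f(x)+F(x)\ni0$. Thus $\bv:=-f(\bx)$ lies in $F(\bx)$. A mapping
$\cH:\R^n\tto\R^{m\times n}$, which substitutes for the derivative of $f$, defines the iteration
\begin{equation}\label{newton}
 f(x_k)+A_k(x_{k+1}-x_k)+F(x_{k+1})\ni0,\qquad A_k\in\cH(x_k).
\end{equation}
For $A\in\R^{m\times n}$, let $G_A(x):=f(\bx)+A(x-\bx)+F(x)$, and put
$$
 \sigma:=\inf_{A\in\cH(\bx)}\sur G_A(\bx,0),\qquad
 \delta:=\limsup_{x\to\bx,\ x\ne\bx}\ \sup_{A\in\cH(x)}
 \frac{\|f(x)-f(\bx)-A(x-\bx)\|}{\|x-\bx\|}.
$$
Our starting point consists of two results of Cibulka, Fabian, and Kruger
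\cite[Theorems 3.4 and 5.1]{CFK}. We quote the second one only for exact iterations in finite
dimensions.

\begin{theorem}\label{known}
{\rm(i)} If $F\equiv0$, $\cH\equiv\{A\}$, and $\delta<\sigma$, then
$\lopen f(\bx,0)\ge\sigma-\delta$.

{\rm(ii)} Let $\cH$ have nonempty compact values and be upper semicontinuous at $\bx$. If
$\delta=0<\sigma$, then every point near $\bx$ starts a sequence which satisfies \eqref{newton}
and converges q-linearly to $\bx$.
\end{theorem}

One might expect the estimate in (i) to hold in the setting of (ii). The example closing
\cite{CFK} shows otherwise: for $n=m=1$ and $F\equiv0$, the data
\begin{equation}\label{abs}
 f(x)=|x|,\qquad \cH(x)=\{x/|x|\}\ \mbox{ if } x\ne0,\qquad \cH(0)=\{-1,1\}
\end{equation}
have $\delta=0$ and $\sigma=1$, while $f$ takes no negative value.
\emph{For which $n$, $m$, and $F$ does an example like \eqref{abs} exist?}

The mapping $\cH$ in \eqref{abs} is single-valued and continuous except at the solution. Without
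a requirement of this kind, examples exist for all $n\ge m$ for trivial reasons
(Example~\ref{exconv}). We therefore work with the following assumptions.
\begin{itemize}
\item[(A1)] On a neighborhood $U$ of $\bx$, the mapping $\cH$ is upper semicontinuous with
nonempty compact values, and $\cH(x)$ is convex for each $x\in U\setminus\{\bx\}$.
\item[(A2)] For each $A\in\cH(\bx)$, the mapping $G_A$ is regular around $(\bx,0)$.
\end{itemize}
The set $\cH(\bx)$ need not be convex. For instance, (A1) holds for any bounded matrix function
which is continuous on $U\setminus\{\bx\}$, if $\cH(\bx)$ is the set of its cluster points at
$\bx$. Instead of assuming that $\delta$ is small, we only assume that the method converges
linearly, in the sense that
$$
 q:=\limsup_{x\to\bx,\ x\ne\bx}\ \sup_{A\in\cH(x)}
 \frac{\dist\big(\bx,\{x':\ f(x)+A(x'-x)+F(x')\ni0\}\big)}{\|x-\bx\|}<1 .
$$
Under (A1) and (A2) we have $\sigma>0$, and $q\le\delta/\sigma$ if $\delta$ is finite
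(Lemma~\ref{step}). The question is whether
\begin{equation}\label{main}
 \lopen(f+F)(\bx,0)\ge(1-q)\,\sigma .
\end{equation}
If $\delta<\sigma$, then the right-hand side is at least $\sigma-\delta$. So \eqref{main} would
extend Theorem~\ref{known}(i) to variable matrices, and it would make semiregularity a
\emph{necessary} condition for the convergence.

The answer depends on the arithmetic of $n$. Write $n=2^{4i+j}l$, where $l$ is odd and
$0\le j\le3$. The \emph{Radon--Hurwitz number} of $n$ is $\rho(n):=8i+2^j$. For $F\equiv0$ we
prove the following dichotomy:
\begin{quote}\it
If $m>\rho(n)$, then \eqref{main} always holds. If $m\le\rho(n)$, then $f$ may fail to be
semiregular even when $\delta=q=0$.
\end{quote}
Thus two equations suffice for \eqref{main} when the number of unknowns is odd. With $16$ unknowns,
ten equations suffice and nine do not. For square systems, \eqref{abs} has complex, quaternionic,
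and octonionic versions, and no analogue in any other dimension.

Let us recall the closest earlier work. Mappings $\cH$ with $\delta=0$ are known as Newton maps
\cite{KK} or slanting functions \cite{CNQ}. Gowda \cite{Gowda} proved inverse function theorems for
such approximations, in which the value of the topological index is an assumption. Open mapping
theorems with a nonconvex set of surjective matrices are known for the generalized differential
quotients of Sussmann \cite{Sussmann} and for the quasi differential quotients of Palladino and
Rampazzo \cite{PR}. There the matrices are continuous, or continuously approximable, on a whole
neighborhood of $\bx$, so that Brouwer's theorem applies and the dimension plays no role.
Roubal \cite[Theorem 4.1]{Roubal} extends Theorem~\ref{known}(i) to one fixed set-valued model
with acyclic inverse fibers. For isolated singularities of true derivatives, see \cite{Li} and the
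references therein. For smooth $f$, Dontchev and Rockafellar \cite{DR10} characterize strong
regularity in terms of Newton sequences. We are not aware of a previous treatment of the question
above. All the topology we use is classical, the deep part being two theorems of Adams
\cite{Adams60,Adams62}.

The note is organized as follows. Section~\ref{secTools} collects the topological facts and
prepares a continuous choice of matrices on a small sphere around $\bx$. In
Section~\ref{secProx}, a dual argument settles the question for every $F$ with a prox-regular
graph (Theorems~\ref{thmProx} and \ref{thmSharp}). This covers equations, inequalities, and convex
constraints, and it gives a multiplier rule. In Section~\ref{secStrong}, a primal argument settles
it for square problems with strongly regular linearizations (Theorem~\ref{thmStrong}), including
variational inequalities over polyhedra. Mappings $F$ outside these classes are not classified
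here. In Section~\ref{secIndex}, we characterize the square systems which admit a convergent
method with continuous nonsingular matrices.

\paragraph{Notation and terminology.}
Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with center $x$
and radius $r$ is $\ball[x,r]$, the unit sphere of $\R^n$ is $\Sp$, and $e_1$ is the first
canonical basis vector. We write $\Pi_C$ for the metric projection onto a closed set $C$ and
$N_C(p)$ for the limiting normal cone to $C$ at $p$. For a continuous
$\varphi:\Sp\to\R^n\setminus\{0\}$, the symbol $\deg\varphi$ means the degree of
$\varphi/\|\varphi\|$. It vanishes if $\varphi$ extends to the unit ball without zeros, or if
$\varphi$ omits a ray issuing from the origin. From now on $n\ge2$. In proofs we translate the data
so that $\bx=0$ and $f(\bx)=\bv=0$; then $G_A=A+F$.

\section{Degree and Newton steps on a sphere}\label{secTools}

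We begin with a classical formula for the degree.

\begin{lemma}\label{add}
Let $Y$ be a path-connected metric space, and let $\Theta:\Sp\times Y\to\R^n\setminus\{0\}$ and
$\psi:\Sp\to Y$ be continuous. Then $d(\Theta):=\deg\Theta(\cdot,y)$ is independent of $y\in Y$,
and
$$
 \deg\Theta(\cdot,\psi(\cdot))=d(\Theta)+\deg\Theta(a_0,\psi(\cdot))
 \quad\mbox{for each } a_0\in\Sp .
$$
\end{lemma}

\begin{proof}
The first claim is the homotopy invariance of the degree. In the group
$\pi_{n-1}(\Sp\times Y)=\pi_{n-1}(\Sp)\times\pi_{n-1}(Y)$ \cite[Proposition 4.2]{Hatcher}, the class
of $a\mapsto(a,\psi(a))$ is the product of the classes of $a\mapsto(a,\psi(a_0))$ and
$a\mapsto(a_0,\psi(a))$. Apply the homomorphism into
$\pi_{n-1}(\R^n\setminus\{0\})\cong\mathbb Z$ induced by $\Theta$.
\end{proof}

The following results are used without proof.

\begin{theorem}\label{top}
{\rm(i) (Hurwitz, Radon)} If $1\le k\le\rho(n)$, then there is a continuous
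$J:\Sp\to\R^{n\times k}$ such that $J(a)^TJ(a)=I$ and $J(a)e_1=a$ for each $a\in\Sp$. In
particular, $J(a)^Ta=e_1$.

{\rm(ii) (Adams)} The sphere $\Sp$ does not carry $\rho(n)$ continuous tangent vector fields which
are linearly independent at every point.

{\rm(iii) (Hopf, Adams)} Let $\Theta:\Sp\times\Sp\to\R^n\setminus\{0\}$ be continuous with
$\deg\Theta(a_0,\cdot)=\pm1$. Then $d(\Theta)=0$ if $n$ is odd, and $d(\Theta)$ is even if
$n\notin\{2,4,8\}$.
\end{theorem}

For (i) and (ii), see \cite{Adams62}. In (iii), the Hopf construction turns $\Theta$ into a mapping
$S^{2n-1}\to S^n$ with Hopf invariant $\pm d(\Theta)$ \cite[Chapter I, \S5]{SE}. This invariant
vanishes for odd $n$, and it can be odd only for $n\in\{2,4,8\}$ \cite{Adams60}. We need (ii) in the
following form.

\begin{corollary}\label{frames}
Let $W$ be a linear space of dimension $k$, and let $B(a):W\to\R^n$ be injective linear mappings
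depending continuously on $a\in\Sp$. If $\deg(B(\cdot)w)=1$ for some nonzero $w\in W$, then
$k\le\rho(n)$.
\end{corollary}

\begin{proof}
Evaluation at $w$ is a locally trivial fibration of the space of injective linear mappings over
$\R^n\setminus\{0\}$. Having degree one, $B(\cdot)w$ is homotopic to the inclusion of $\Sp$.
Lifting the homotopy, we may assume that $B(a)w=a$ for all $a$. Extend $w$ to a basis
$w,w_2,\dots,w_k$. The projections of $B(a)w_2,\dots,B(a)w_k$ onto $a^\perp$ are $k-1$ independent
tangent fields.
\end{proof}

The next lemma is the only place where the rate $q$ enters.

\begin{lemma}\label{step}
Assume {\rm(A1)} and {\rm(A2)}. Then $\sigma>0$, and $q\le\delta/\sigma$ if $\delta<\infty$.

Suppose further that $\bx=0$, $f(\bx)=0$, and $q<1$. Let $0<\gamma<(1-q)\sigma$ and let $\cA$ be a
neighborhood of $\cH(0)$. Then, for each small $r>0$, there is a continuous $A:\Sp\to\cA$ with the
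following property: for each $a\in\Sp$ and each $y\in\ball[0,\gamma r]$ there is $x'\in\R^n$ such
that
\begin{equation}\label{eqstep}
 \|x'\|<r\quad\mbox{and}\quad y\in f(ra)+A(a)(x'-ra)+F(x').
\end{equation}
\end{lemma}

\begin{proof}
By the stability of regularity \cite[Theorem 5E.1]{DR}, we have
$\sur G_B(0,0)\ge\sur G_{B'}(0,0)-\|B-B'\|$ for any matrices $B$ and $B'$. Since $\cH(0)$ is
compact, $\sigma>0$. Let $c\in(0,\sigma)$. The uniform version of this stability
(\cite[Theorem 5G.3]{DR}, used as in Step~1 of the proof of \cite[Theorem 5.1]{CFK}) and a finite
covering of $\cH(0)$ give $b>0$ and a compact neighborhood $\cA'\subset\cA$ of $\cH(0)$ such that
\begin{equation}\label{unif}
 c\,\dist\big(x,G_B^{-1}(w)\big)\le\dist\big(w,G_B(x)\big)
 \quad\mbox{whenever } B\in\cA',\ \|x\|\le b,\ \|w\|\le b .
\end{equation}
The Newton iterates obtained from a point $z$ with a matrix $B$ form the set $G_B^{-1}(Bz-f(z))$.
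As $0\in G_B(0)$, taking $x=0$ in \eqref{unif} gives $cq\le\delta$. This proves the first part.

For the second part, choose $c\in(0,\sigma)$ and $t\in(q,1)$ with $\gamma<(1-t)c$. Let $r$ be so
small that the compact set $\cH(r\Sp)$ lies in the interior of $\cA'$ and that, for all $z\in r\Sp$
and $B\in\cH(z)$, there is $x''$ with
\begin{equation}\label{xpp}
 \|x''\|\le tr\quad\mbox{and}\quad Bz-f(z)\in Bx''+F(x'').
\end{equation}
Let $\varepsilon>0$. By (A1) and Cellina's approximate selection theorem
\cite[Theorem 9.2.1]{AF}, there is a continuous $A:\Sp\to\R^{m\times n}$ such that every $a\in\Sp$
admits $z\in r\Sp$ and $B\in\cH(z)$ with $\|z-ra\|<\varepsilon$ and $\|B-A(a)\|<\varepsilon$. For
small $\varepsilon$, the values of $A$ lie in $\cA'$.

Fix $a$ and $y$, take such $z$ and $B$ together with $x''$ from \eqref{xpp}, and put
$w:=y-f(ra)+rA(a)a$. The inclusion in \eqref{eqstep} means that $w\in G_{A(a)}(x')$. By
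\eqref{xpp},
$$
 \dist\big(w,G_{A(a)}(x'')\big)\le\|y\|+\|f(z)-f(ra)\|+\|rA(a)a-Bz\|+r\|A(a)-B\| .
$$
The last three terms tend to zero with $\varepsilon$, uniformly in $a$. Fix $\varepsilon$ for which
the right-hand side is less than $(1-t)cr$ for all $a$ and $y$. If $r$ is small, then
$\|x''\|\le b$ and $\|w\|\le b$. Hence \eqref{unif} gives $x'\in G_{A(a)}^{-1}(w)$ with
$\|x'-x''\|<(1-t)r$, and so $\|x'\|<r$.
\end{proof}

\section{Equations and constraint systems}\label{secProx}

In this section, the set $C:=\gph F$ is \emph{prox-regular} at $(\bx,\bv)$. This means that there
is $\vartheta>0$ such that
\begin{equation}\label{prox}
 \langle\nu,p'-p\rangle\le\vartheta\,\|\nu\|\,\|p'-p\|^2
 \quad\mbox{for all } p,p'\in C \mbox{ near } (\bx,\bv) \mbox{ and all } \nu\in N_C(p).
\end{equation}
Closed convex sets and $C^2$ submanifolds have this property. It implies that $\Pi_C$ is
single-valued and continuous near $(\bx,\bv)$ \cite[Theorem 1.3]{PRT}, and that
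$$
 N:=N_C(\bx,\bv)\subset\R^n\times\R^m
$$
is a closed convex cone. For $B\in\R^{m\times n}$ and $\nu=(\xi,\eta)\in\R^n\times\R^m$, put
$L_B\nu:=\xi-B^T\eta$. The Mordukhovich criterion \cite[Theorems 9.40 and 9.43]{RW} says that
\begin{align}
 G_B \mbox{ is regular around } (\bx,0)
 &\iff L_B\nu\ne0 \mbox{ for all } \nu\in N\setminus\{0\},\label{M1}\\
 F \mbox{ is pseudo-Lipschitz around } (\bx,\bv)
 &\iff (\xi,0)\notin N \mbox{ for all } \xi\ne0.\label{M2}
\end{align}
The role of the number of equations is played by
$$
 \kappa:=\begin{cases}
 \dim N,&\mbox{if $N$ is a linear subspace},\\
 \dim\big(N\cap(-N)\big)+1,&\mbox{otherwise}.
 \end{cases}
$$
For a system of $p$ equations, $\kappa=p$. Adding any positive number of active inequalities
gives $\kappa=p+1$. If $\kappa=0$, then $(\bx,\bv)$ is an interior point of $C$ and \eqref{main} is
trivial.

\begin{theorem}\label{thmProx}
Assume that {\rm(A1)} and {\rm(A2)} hold, that $q<1$, and that $\gph F$ is prox-regular at
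$(\bx,\bv)$. If $\kappa>\rho(n)$, or if $F$ is not pseudo-Lipschitz around $(\bx,\bv)$, then
$$
 \lopen(f+F)(\bx,0)\ge(1-q)\,\sigma .
$$
If, moreover, $N$ is not an $n$-dimensional linear subspace, then for each
$\gamma\in(0,(1-q)\sigma)$ we even have
\begin{equation}\label{sphere}
 \ball[0,\gamma r]\subset(f+F)(\bx+r\Sp)\quad\mbox{for all small } r>0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{M1} and compactness, there are $\mu>0$, $\varepsilon\in(0,1)$, and a compact neighborhood
$\cA$ of $\cH(0)$ such that
\begin{equation}\label{lower}
 \|L_B\nu\|\ge\mu\|\nu\|\quad\mbox{for all } B\in\cA \mbox{ and }
 \nu\in N_\varepsilon:=\{\nu:\ \dist(\nu,N)<\varepsilon\|\nu\|\}.
\end{equation}
Let $M:=\max_{B\in\cA}\|B\|$. The mapping $N_C$ has a closed graph, so all nonzero normals to $C$ at
points near the origin belong to $N_\varepsilon$.

Fix $\gamma\in(0,(1-q)\sigma)$ and a small $r>0$, and take $A:\Sp\to\cA$ from Lemma~\ref{step}. Let
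$D:=\ball[0,r]$ if $N$ is an $n$-dimensional subspace, and $D:=r\Sp$ otherwise. Both assertions
follow once we show that $\ball[0,\gamma r]\subset(f+F)(D)$.

Suppose that some $y\in\ball[0,\gamma r]$ is not in $(f+F)(D)$. Then the points
$P(x):=(x,y-f(x))$, $x\in D$, lie outside $C$. They tend to the origin with $r$, uniformly in $x$
and $y$. Therefore
$$
 \nu(x):=P(x)-\Pi_C(P(x)),\qquad x\in D,
$$
is a continuous mapping into $N_\varepsilon$.

\medskip
{\sc Step 1.} {\it The mapping $a\mapsto L_{A(a)}\nu(ra)$ has degree one.}

It has no zeros by \eqref{lower}. It suffices to show that its value at $a$ is never a negative
multiple of $a$, because the linear homotopy then joins it to the identity. Fix $a$, write $x:=ra$,
$B:=A(a)$, and $\nu:=\nu(x)$, and take $x'$ from \eqref{eqstep}. Put $u:=x-x'\ne0$. The points
$$
 p:=\Pi_C(P(x))\quad\mbox{and}\quad p':=(x',\,y-f(x)+Bu)
$$
lie in $C$ near the origin, and $P(x)-p'=(u,-Bu)$. As $p$ is the nearest point of $C$ to $P(x)$,
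$$
 \|p'-p\|\le2\|P(x)-p'\|\le2(1+M)\|u\| .
$$
Using \eqref{prox}, we get
\begin{equation}\label{est}
 \langle L_B\nu,u\rangle=\langle\nu,P(x)-p'\rangle=\|\nu\|^2-\langle\nu,p'-p\rangle
 \ge-4\vartheta(1+M)^2\|\nu\|\,\|u\|^2 .
\end{equation}
The inequality $\|ra-u\|<r$ means that $\langle a,u\rangle>\|u\|^2/(2r)$. If
$L_B\nu=-\lambda a$ with $\lambda>0$, then $\lambda\ge\mu\|\nu\|$ by \eqref{lower}, and hence
$$
 \langle L_B\nu,u\rangle<-\frac{\mu}{2r}\,\|\nu\|\,\|u\|^2 .
$$
This contradicts \eqref{est} as soon as $8r\vartheta(1+M)^2\le\mu$.

\medskip
{\sc Step 2.} {\it There is a path component $Y$ of $N\setminus\{0\}$ such that
$\deg(L_{A(\cdot)}\nu)=1$ for each fixed $\nu\in Y$.}

Let $\hat\nu(x):=\Pi_N(\nu(x))$. This vector is nonzero because $\varepsilon<1$, and it is
orthogonal to $h:=\nu(x)-\hat\nu(x)$. For $t\in[0,1]$, the distance from $\hat\nu(x)+th$ to $N$ is
$t\|h\|$, and its ratio to $\|\hat\nu(x)+th\|$ is nondecreasing in $t$. Thus the segment from
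$\hat\nu(x)$ to $\nu(x)$ lies in $N_\varepsilon$. By \eqref{lower} and Step~1, the mapping
$a\mapsto L_{A(a)}\hat\nu(ra)$ has degree one.

Let $Y$ be the path component of $N\setminus\{0\}$ containing $\hat\nu(D)$. Define
$\Theta(a,\nu):=L_{A(a)}\nu$ on $\Sp\times Y$, fix $a_0\in\Sp$, and put $L:=L_{A(a_0)}$.
Lemma~\ref{add} gives
$$
 1=d(\Theta)+\deg\big(a\mapsto L\hat\nu(ra)\big).
$$
We claim that the last term is zero. If $D$ is the ball, the mapping in question extends to the
unit ball without zeros. If $D$ is the sphere, it is enough to check that the cone $L(N)$ differs
from $\R^n$. Were $L(N)=\R^n$, each $\nu\in N$ would admit $\nu'\in N$ with $L(\nu+\nu')=0$, and
\eqref{lower} would give $\nu'=-\nu$. So $N$ would be a subspace which $L$ maps isomorphically onto
$\R^n$, contrary to the choice of $D$. Hence $d(\Theta)=1$.

\medskip
{\sc Step 3.} {\it The mapping $F$ is pseudo-Lipschitz and $\kappa\le\rho(n)$.}

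Since $N$ is a convex cone, either $N\setminus\{0\}=Y$, or $N$ is a line and
$N\setminus\{0\}=Y\cup(-Y)$. In both cases $\deg(L_{A(\cdot)}\nu)\ne0$ for all nonzero $\nu\in N$.
For $\nu=(\xi,0)$, the mapping $L_{A(\cdot)}\nu$ is constant. So $N$ contains no nonzero vector of
this form, and $F$ is pseudo-Lipschitz by \eqref{M2}.

Pick $\nu_0\in Y$, with $\nu_0\notin-N$ if $N$ is not a subspace. The subspace
$W:=(N\cap(-N))+\R\nu_0$ has dimension $\kappa$ and is contained in $N\cup(-N)$. By \eqref{lower},
each $L_{A(a)}$ is injective on $W$. Step~2 and Corollary~\ref{frames} yield $\kappa\le\rho(n)$.

\medskip
Step~3 contradicts the hypothesis of the theorem.
\end{proof}

In all remaining nontrivial cases the conclusion fails, whatever the mapping $F$ is.

\begin{theorem}\label{thmSharp}
Let $F$ be pseudo-Lipschitz around $(\bx,\bv)\in\gph F$, let $\gph F$ be prox-regular at this
point, and let $1\le\kappa\le\rho(n)$. Then there are a Lipschitz continuous $f$ with
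$f(\bx)=-\bv$ and a mapping $\cH$, single-valued off $\bx$, such that {\rm(A1)} and {\rm(A2)} hold
and $\delta=q=0$, but $f+F$ is not semiregular at $(\bx,0)$. Moreover, $\bx$ is an isolated point of
$(f+F)^{-1}(0)$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the image of $N$ under the projection $(\xi,\eta)\mapsto\eta$. By \eqref{M2}, this
projection annihilates no nonzero element of $N$. Hence $\Lambda$ is a closed convex cone, and two
elements of $N$ with opposite projections are opposite. It follows that
$V:=\Lambda\cap(-\Lambda)$ has the same dimension as $N\cap(-N)$, and that $\Lambda=V$ if and only
if $N$ is a subspace.

If $\Lambda=V$, put $Q\eta:=\Pi_V\eta$. Otherwise, the cone $\Lambda\cap V^\perp$ is pointed, so
there is $z\in V^\perp$ with $\langle z,\eta\rangle>0$ for all $\eta\in\Lambda\setminus V$, and we
put $Q\eta:=(\Pi_V\eta,\langle z,\eta\rangle)$. In both cases we can regard $Q$ as a matrix in
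$\R^{\kappa\times m}$, and $Q\eta\ne0$ for every nonzero $(\xi,\eta)\in N$. Fix a nonzero
$\nu_0=(\xi_0,\eta_0)\in N$. After multiplying $Q$ by a nonsingular matrix, we have $Q\eta_0=e_1$.
By compactness, there is $\lambda>0$ such that
\begin{equation}\label{lam}
 \lambda\|Q\eta\|>\|\xi\|\quad\mbox{for every nonzero } (\xi,\eta)\in N .
\end{equation}

Take $J$ from Theorem~\ref{top}(i) with $k=\kappa$, and let $B(a):=-\lambda Q^TJ(a)^T$ for
$a\in\Sp$. Define
$$
 f(x):=-\lambda\|x\|\,Q^Te_1,\qquad \cH(x):=\{B(x/\|x\|)\}\ \mbox{ if } x\ne0,\qquad
 \cH(0):=B(\Sp).
$$
Then (A1) holds, and $B(x/\|x\|)x=f(x)$, so $\delta=0$. For each nonzero $\nu=(\xi,\eta)\in N$,
$$
 \|L_{B(a)}\nu\|=\|\xi+\lambda J(a)Q\eta\|\ge\lambda\|Q\eta\|-\|\xi\|>0 .
$$
This gives (A2) by \eqref{M1}, and then $q=0$ by Lemma~\ref{step}.

Suppose that $\tau\eta_0\in f(x)+F(x)$, where $\tau\ge0$ and $\|x\|$ are small. Then
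$p':=(x,\tau\eta_0-f(x))$ lies in $C$, and
$$
 \langle\nu_0,p'\rangle\ge\tau\|\eta_0\|^2+(\lambda-\|\xi_0\|)\|x\| .
$$
Here $\eta_0\ne0$, and $\lambda>\|\xi_0\|$ by \eqref{lam}. By \eqref{prox} with $p=0$, the
left-hand side is at most a constant multiple of $(\tau+\|x\|)^2$. Therefore $\tau=0$ and $x=0$,
which proves both conclusions.
\end{proof}

For $F\equiv0$ we have $N=\{0\}\times\R^m$ and $\kappa=m$, so the two theorems give the dichotomy
announced in the introduction.

\begin{corollary}\label{corEq}
Let $n\ge m\ge1$ and $F\equiv0$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $m>\rho(n)$;
\item[\rm(ii)] $\lopen f(\bx,0)\ge(1-q)\sigma$ whenever {\rm(A1)} and {\rm(A2)} hold and $q<1$;
\item[\rm(iii)] $f$ is semiregular at $(\bx,0)$ whenever {\rm(A1)} and {\rm(A2)} hold and
$\delta=0$.
\end{itemize}
If $n>m$, they are also equivalent to:
\begin{itemize}
\item[\rm(iv)] $f$ has a zero on every small sphere around $\bx$ whenever {\rm(A1)} and {\rm(A2)}
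hold and $q<1$.
\end{itemize}
\end{corollary}

The bound in (ii) is attained. Take $\cH\equiv\{A\}$ with $AA^T=I$ and $f=(1-t)A$ with $t\in[0,1)$.
Then $\sigma=1$, $q=\delta=t$, and $\lopen f(0,0)=1-t$. The convexity in (A1) cannot be omitted
either.

\begin{example}\label{exconv}
For any $n\ge m$, let $F\equiv0$ and $f(x):=\|x\|e_1$. Put $\cH(0):=\{A:\ AA^T=I\}$ and
$\cH(x):=\{A\in\cH(0):\ A^Te_1=x/\|x\|\}$ for $x\ne0$. Then $\cH$ is upper semicontinuous with
nonempty compact values, $\sigma=1$, and $\delta=0$, but $f$ is not semiregular at the origin.
\end{example}

Multiplier rules with a nonconvex set of approximate gradients are false in general: the norm is
minimized at the origin, where all limits of its gradients are unit vectors. Sufficiently many
equality constraints restore the rule, and one is enough when $n$ is odd.

\begin{corollary}
Let $f=(f_0,\dots,f_{k+p})$ be continuous with $f(\bx)=0$, and let $\bx$ be a local minimizer of
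$f_0$ subject to
$$
 f_1(x)\le0,\ \dots,\ f_k(x)\le0,\qquad f_{k+1}(x)=\dots=f_{k+p}(x)=0 .
$$
Assume that {\rm(A1)} holds and $\delta=0$. If $p\ge\rho(n)$, then there are $A\in\cH(\bx)$ and a
nonzero $\eta\in\R^{k+1}_+\times\R^p$ such that $A^T\eta=0$. For each $p<\rho(n)$, this conclusion
may fail already with $k=0$.
\end{corollary}

\begin{proof}
Let $F\equiv\R^{k+1}_+\times\{0\}$. Then $-N=\{0\}\times\R_+^{k+1}\times\R^p$ and $\kappa=p+1$. If
no pair $(A,\eta)$ as above exists, then (A2) holds by \eqref{M1}, and $q=0$. For $p\ge\rho(n)$,
Theorem~\ref{thmProx} shows that $-\tau e_1\in f(x)+F(x)$ for some $\tau>0$ and some $x$ arbitrarily
close to $\bx$. Such a point is feasible and $f_0(x)<0$, a contradiction.

For $p<\rho(n)$, take $J$ with $p+1$ columns from Theorem~\ref{top}(i). Let $f(x):=\|x\|e_1$,
$\cH(x):=\{J(x/\|x\|)^T\}$ for $x\ne0$, and $\cH(0):=\{J(a)^T:\ a\in\Sp\}$. The origin is a
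minimizer, and every matrix in $\cH(0)$ is surjective.
\end{proof}

\section{Strongly regular linearizations}\label{secStrong}

The graph of a normal cone mapping is typically not prox-regular, so variational inequalities
require another argument. We replace (A2) by the following assumption.
\begin{itemize}
\item[(A2$'$)] For each $A\in\cH(\bx)$, the mapping $G_A$ is strongly regular around $(\bx,0)$.
\end{itemize}

\begin{theorem}\label{thmStrong}
Assume that {\rm(A1)} and {\rm(A2$'$)} hold and that $q<1$. Then \eqref{main} is valid in each of
the following cases:
\begin{itemize}
\item[\rm(i)] $n\notin\{2,4,8\}$;
\item[\rm(ii)] $m=n$ and $F$ is not locally a Lipschitz function around $(\bx,\bv)$.
\end{itemize}
Conversely, let $m=n\in\{2,4,8\}$ and let $F$ be locally a Lipschitz function around $(\bx,\bv)$.
Then there are $f$, with $f(\bx)=-\bv$, and $\cH$ such that {\rm(A1)} and {\rm(A2$'$)} hold and
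$\delta=q=0$, but $f+F$ is not semiregular at $(\bx,0)$.
\end{theorem}

\begin{proof}
Pick $A_0\in\cH(0)$ and replace $(f,F,\cH)$ by $(f-A_0,\,F+A_0,\,\cH-A_0)$. This affects neither
the hypotheses nor the conclusion, so we may assume that $F$ itself is strongly regular. Near the
origin, $\gph F$ then coincides with the set of pairs $(s(w),w)$, where $s$ is Lipschitz continuous
near $0\in\R^m$ and $s(0)=0$.

There are $b,K>0$ and a compact neighborhood $\cA$ of $\cH(0)$ such that
\begin{equation}\label{inj}
 \|s(w)-s(w')\|\le K\big\|w-w'+B\big(s(w)-s(w')\big)\big\|
 \quad\mbox{for } B\in\cA,\ \ w,w'\in\ball[0,b].
\end{equation}
Indeed, $(s(w),w+Bs(w))\in\gph G_B$, so (A2$'$) gives such an inequality for each single
$B\in\cH(0)$, with constants $b_B$ and $K_B$. It persists with the constant $2K_B$ for all matrices
within the distance $1/(2K_B)$ from $B$, and $\cH(0)$ is compact.

Let $M:=1+\max_{B\in\cA}\|B\|$ and $\beta:=b/M$. Fix $\gamma\in(0,(1-q)\sigma)$ and a small $r>0$,
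in particular with $2Mr<\beta$. Take $A:\Sp\to\cA$ from Lemma~\ref{step}. Suppose that some
$y\in\ball[0,\gamma r]$ is not in $(f+F)(\ball[0,r])$. We shall show that neither (i) nor (ii)
holds.

The set $Y:=\{(w,u)\in\R^m\times\R^n:\ \|w\|<\beta,\ 0<\|u\|<\beta\}$ is path-connected. On
$\Sp\times Y$, define
$$
 \Theta(a,w,u):=u+s(w)-s\big(w-A(a)u\big).
$$
This mapping has no zeros. Indeed, at a zero the point $w':=w-A(a)u$ would satisfy
$s(w)-s(w')=-u$. The right-hand side of \eqref{inj} with $B=A(a)$ would then vanish, which gives
$u=0$.

\medskip
{\sc Step 1.} {\it The mapping $a\mapsto\Theta(a,0,ra)$ has degree zero.}

For $a\in\Sp$, take $x'(a)$ from \eqref{eqstep} and put
$$
 z(a):=y-f(ra)+rA(a)a,\qquad w(a):=z(a)-A(a)x'(a)\in F(x'(a)).
$$
As $r$ is small, $\|w(a)\|<\beta$ and $x'(a)=s(w(a))$. By \eqref{inj} with $B=A(a)$,
$$
 \|x'(a)-x'(\tilde a)\|\le K\big(\|z(a)-z(\tilde a)\|+r\|A(a)-A(\tilde a)\|\big)
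 \quad\mbox{for all } a,\tilde a\in\Sp .
$$
So $x'(\cdot)$ and $w(\cdot)$ are continuous. By the choice of $y$, the continuous mapping
$\Psi(x):=x-s(y-f(x))$ has no zero in $\ball[0,r]$. Hence $a\mapsto\Psi(ra)$ has degree zero. Direct
substitution gives
$$
 \Psi(ra)=\Theta\big(a,\,w(a),\,ra-x'(a)\big).
$$
Since $\|x'(a)\|<r$, the pair $(tw(a),\,ra-tx'(a))$ stays in $Y$ for $t\in[0,1]$. This homotopy
proves the claim.

\medskip
{\sc Step 2.} {\it We have $d(\Theta)=\pm1$ and $n\in\{2,4,8\}$.}

Fix $a_0\in\Sp$ and let $h(u):=u-s(-A(a_0)u)$ for $u\in\ball[0,r]$. Then $h(0)=0$ and
$$
 h(u)-h(u')=\Theta\big(a_0,\,-A(a_0)u',\,u-u'\big)\ne0\quad\mbox{for } u\ne u' .
$$
So $h$ is a continuous injection, and its restriction $\Theta(a_0,0,\cdot)$ to $r\Sp$ has degree
$\pm1$. By Step~1 and Lemma~\ref{add}, $d(\Theta)=\mp1$. Now apply Theorem~\ref{top}(iii) to the
mapping $(a,\tilde a)\mapsto\Theta(a,0,r\tilde a)$.

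\medskip
{\sc Step 3.} {\it If $m=n$, then $F$ is locally a Lipschitz function.}

For $a\in\Sp$ and distinct $w,w'\in\ball[0,b]$, put
$$
 \Xi(a,w,w'):=w-w'+A(a)\big(s(w)-s(w')\big).
$$
This vector is nonzero by \eqref{inj}. The set of such pairs $(w,w')$ is path-connected, so
$d(\Xi)$ is defined. We claim that $d(\Xi)\ne0$.

Fix $u\in r\Sp$. Let $\Omega$ be the open unit ball of $\R^n$, and define $g$ on its closure by
$g(ta):=-tA(a)u$ for $a\in\Sp$ and $t\in[0,1]$. Since $s(g(a))-u=-\Theta(a,0,u)$, the Brouwer degree
$\deg(s\circ g,\Omega,u)$ is nonzero by Step~2. The product formula \cite[Theorem 5.1]{Deimling}
reads
$$
 \deg(s\circ g,\Omega,u)=\sum_i\deg(g,\Omega,O_i)\,\deg(s,O_i,u),
$$
where $O_i\subset\ball[0,Mr]$ are the bounded components of $\R^n\setminus g(\Sp)$. For some $i$,
both factors are nonzero. Hence there is $w_1\in O_i$ with $s(w_1)=u$ and
$\deg(g,\Omega,w_1)\ne0$. We have $w_1\ne0$ and $g(a)-w_1=-\Xi(a,w_1,0)$ for $a\in\Sp$. The claim
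follows.

If $\|w-w'\|>M\|s(w)-s(w')\|$ for some pair, then $\Xi(\cdot,w,w')$ is linearly homotopic to the
constant $w-w'$ without passing through zero, which contradicts the claim. Thus $s$ is injective on
$\ball[0,b]$ and its inverse is Lipschitz continuous. By the invariance of domain, this inverse is
defined on a neighborhood of the origin. This completes Step~3 and the proof of \eqref{main}.

\medskip
For the converse, let $F$ coincide near the origin with a function $\varphi$ whose Lipschitz
constant is less than some $\lambda$. Since $\rho(n)=n$, Theorem~\ref{top}(i) provides orthogonal
matrices $J(a)$. Let $f(x):=\lambda\|x\|e_1$, $\cH(x):=\{\lambda J(x/\|x\|)^T\}$ for $x\ne0$, and
$\cH(0):=\{\lambda J(a)^T:\ a\in\Sp\}$. Each mapping $\lambda J(a)^T+\varphi$ is strongly regular by
the contraction mapping principle, and $\delta=q=0$. The first component of $f+\varphi$ is
nonnegative near the origin, so $f+F$ is not semiregular there.
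\end{proof}

For variational inequalities over polyhedra, a single active constraint removes the exceptional
dimensions.

\begin{corollary}
Let $m=n$ and let $F=N_Z$ be the normal cone mapping of a convex polyhedral set $Z\subset\R^n$.
Assume that {\rm(A1)} and {\rm(A2)} hold and that $q<1$. If $\bx$ is a boundary point of $Z$, or if
$n\notin\{2,4,8\}$, then \eqref{main} is valid.
\end{corollary}

\begin{proof}
For this $F$, assumptions (A2) and (A2$'$) are equivalent \cite{DR96}. If $\bx$ is a boundary point
of $Z$, then $F$ has empty values arbitrarily close to $\bx$, so it is not locally a Lipschitz
function.
\end{proof}

\begin{remark}
Suppose that $\cH(\bx)$ is convex too. In the proofs of Theorems~\ref{thmProx} and \ref{thmStrong}
we can then choose $\cA$ convex. Contracting $A(\cdot)$ to a constant within $\cA$ gives
$d(\Theta)=0$, which contradicts Step~2 of either proof. So, for both classes of mappings $F$,
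estimate \eqref{main} then holds in all dimensions. This contains Theorem~\ref{known}(i).
\end{remark}

\section{Existence of Newton-type methods with continuous matrices}\label{secIndex}

Finally, we fix the equation and look for the method. Let $m=n$ and $F\equiv0$, and let $\bx$ be an
isolated zero of $f$. Its \emph{index} $\ind(f,\bx)$ is the degree of $a\mapsto f(\bx+ra)$ for small
$r>0$.

\begin{theorem}\label{thmIndex}
For an isolated zero $\bx$ of a continuous $f:\R^n\to\R^n$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] there is a continuous mapping $A$ from a punctured neighborhood of $\bx$ into the
nonsingular matrices such that $\|x-A(x)^{-1}f(x)-\bx\|<\|x-\bx\|$ for each $x$ in its domain;
\item[\rm(ii)] there is such a mapping with $A(x)(x-\bx)=f(x)$;
\item[\rm(iii)] $n\in\{2,4,8\}$, or $n$ is even and $\ind(f,\bx)$ is odd, or $\ind(f,\bx)=\pm1$.
\end{itemize}
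If these conditions hold and the ratio $\|f(x)\|/\|x-\bx\|$ stays between two positive constants
near $\bx$, then there is $\cH$ which satisfies {\rm(A1)} and {\rm(A2)} with $\delta=0$.
\end{theorem}

\begin{proof}
Clearly, (ii) implies (i). Assume (i) and fix a small $r>0$. The mapping
$\psi(a):=A(ra)^{-1}f(ra)$ satisfies $\|\psi(a)-ra\|<r$, so it has degree one. Apply
Lemma~\ref{add} with $Y:=\R^n\setminus\{0\}$ and $\Theta(a,u):=A(ra)u$ to get
$$
 \ind(f,0)=d(\Theta)+\operatorname{sign}\det A(ra_0).
$$
Now (iii) follows from Theorem~\ref{top}(iii).

Assume (iii). We first find a continuous $Q:\Sp\to O(n)$ such that $a\mapsto Q(a)a$ has degree
$\ind(f,0)$. If the index is $\pm1$, a constant $Q$ will do. For $Q$ with values in $SO(n)$,
Lemma~\ref{add} shows that the degree in question is $1+\deg(Q(\cdot)e_1)$. Composing $Q$ with a
self-mapping of $\Sp$ multiplies $\deg(Q(\cdot)e_1)$ by any prescribed integer. It therefore
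suffices to realize $\deg(Q(\cdot)e_1)=1$ for $n\in\{2,4,8\}$ and $\deg(Q(\cdot)e_1)=2$ for all even
$n$.

In the first case, take $Q=J$ from Theorem~\ref{top}(i), changing the sign of the last column if
necessary. In the second case, take $Q(a):=(I-2aa^T)(I-2e_1e_1^T)$. Then
$Q(a)e_1=2\langle a,e_1\rangle a-e_1$ attains the value $e_1$ exactly at $e_1$ and $-e_1$, with
local degrees $1$ and $(-1)^n=1$.

Let $U$ be a small punctured ball around the origin, and write $\hat x:=x/\|x\|$. The mappings
$x\mapsto Q(\hat x)\hat x$ and $x\mapsto f(x)/\|f(x)\|$ from $U$ into $\Sp$ are homotopic, because
they have the same degree on a sphere which is a deformation retract of $U$. The mapping
$(R,a)\mapsto(Ra,a)$ is a locally trivial fibration of $O(n)\times\Sp$ over $\Sp\times\Sp$. Lift the
homotopy, keeping the second coordinate equal to $\hat x$. This gives a continuous $R:U\to O(n)$
with $R(x)\hat x=f(x)/\|f(x)\|$. Hence
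$$
 A(x):=\frac{\|f(x)\|}{\|x\|}\,R(x)
$$
satisfies (ii). Under the additional assumption, $A(\cdot)$ and $A(\cdot)^{-1}$ are bounded near the
origin. We then put $\cH(x):=\{A(x)\}$ for $x\in U$ and let $\cH(0)$ be the set of cluster points of
$A(x)$ as $x\to0$.
\end{proof}

\begin{example}
Identify $\R^n$ with $\mathbb C\times\R^{n-2}$, and let $f(z,u):=(z^2/|z|,\,u)$, with
$f(0,u):=(0,u)$. This mapping is Lipschitz continuous and positively homogeneous, and all its
limiting Jacobians are nonsingular. By Euler's identity, Newton's method with these Jacobians
reaches the origin in one step. The Jacobians are discontinuous along $\{z=0\}$. Since
$\ind(f,0)=2$, Theorem~\ref{thmIndex} shows that they can be replaced by nonsingular matrices which
are continuous off the origin, and still reduce the distance to it at every step, if and only if
$n\in\{2,4,8\}$. Thus appending one trivial equation $u_1=0$ to the planar problem rules out every
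such method, while appending two makes one available again.
\end{example}

\end{document}
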